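# KITE: Krylov Identification while Tracking with Exact Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhuyan, Mukherjee and Wierman track a martingale in $\mathbb R^d$ under quadratic switching costs while learning a quadratic hitting cost from bandit feedback. One term of their regret bound survives even without noise, because identifying the cost matrix takes order $d^2$ rounds. We ask what not knowing the matrix really costs when the target drifts in few directions. For one drift direction, exact feedback and any horizon $T\ge d^2$, the minimax dynamic regret is $\Theta(d\sqrt{\log d})$. For a general drift covariance $\Sigma$, it is $d\,(\operatorname{tr}\Sigma^{1/2})^2$ up to logarithmic factors in $d$. Our algorithm, KITE, learns Krylov subspaces while it tracks, and needs neither the rank of the matrix nor an eigenvalue floor. The lower bound covers all randomized algorithms and rests on one random instance that is hard at many time scales simultaneously.

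## 1 Introduction

A system with many actuators is often driven by few disturbances. In the wind farm example of Bhuyan, Mukherjee and Wierman [1], every turbine has its own yaw angle, but the best configuration is set by one scalar, the wind direction. The unknown coupling matrix $A$ still has order $d^2$ entries.

Their algorithm SCaLE first identifies $A$ and then tracks. Its regret decomposition [1, Theorem 3] contains a term of order $\operatorname{rank}(A)\,d\operatorname{tr}\Sigma$, which they call the irreducible cost of not knowing $A$. This term remains when the noise is zero, and it reflects the number of measurements needed for identification. Identification, however, is not the objective. This suggests the following question:

> *When the minimizers drift in only a few directions, how much does a tracker lose by not knowing $A$?*

**Challenges.**

**(i) The optimal action leaves the drift subspace.** The best response to a step in direction $e$ is a nonlinear function of $A$ applied to $e$. It can depend on every entry of $A$, so the problem does not reduce to a lower dimension.

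**(ii) Regret adds up over time scales.** A query lower bound may use a different instance for each budget. A regret lower bound needs one instance that stays hard as the budget grows. Exact feedback also rules out counting the bits in each answer.

**Contributions.**

(a) *Algorithmic:* KITE has regret $O(d(\operatorname{tr}\Sigma^{1/2})^2\sqrt{\log d})$ for every horizon and every martingale with increment covariances at most $\Sigma$ (Theorem 1). For one drift direction, this replaces $d^2$ by $d\sqrt{\log d}$.

(b) *Analytical:* For one drift direction, we determine the minimax regret up to universal constants for all $d$ and $T$ (Theorem 2). For general $\Sigma$ and $T\ge d^2$, our bounds agree up to a factor $O(\log^{3/2}d)$ (Theorem 3).

(c) *A multi-scale hard instance:* We construct one distribution of quadratics on which $qd$ exact measurements leave error $\Omega(q^{-2})$, for every $q$ up to a power of $d$ (Proposition 3).

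## 2 Model and Preliminaries

Start from $x_0=v_0=0$. In round $t\le T$ the player sees $v_t\in\mathbb R^d$, chooses $x_t$, and pays
$$\tfrac12\|x_t-v_t\|_A^2+\tfrac12\|x_t-x_{t-1}\|^2 .$$
Here $\|z\|_A^2=z^\top Az$, and $0\preceq A\preceq I$ is unknown. We write $c,C$ for positive universal constants and $\asymp$ for equality up to such constants.

**Definition 1 (environment).** The sequence $v_t$ is a martingale whose increments $w_t$ satisfy $\mathbb Ew_tw_t^\top\preceq\Sigma$. The known matrix $\Sigma\ne0$ has eigenvalues $s_1\ge\dots\ge s_d$ and orthonormal eigenvectors $e_1,\dots,e_d$.

**Definition 2 (exact bandit feedback).** After acting, the player observes $\frac12\|x_t-v_t\|_A^2$. This is the model of [1] with noise cap zero. Algorithms are arbitrary randomized Borel rules.

Set $P_0=0$ and $P_m(\lambda)=1-(1+\lambda+P_{m-1}(\lambda))^{-1}$. By dynamic programming,
$$w^\top P_m(A)w=\min\Big\{\sum_{j=1}^m\|y_j-w\|_A^2+\|y_j-y_{j-1}\|^2:\ y_0=0\Big\}.\tag{2.1}$$
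When $A$ is known, the optimal online policy is LAI [2]:
$$x_t^*=x_{t-1}^*+P_{T-t+1}(A)(v_t-x^*_{t-1}).$$
Its expected cost is $\frac12\sum_t\mathbb E\,w_t^\top P_{T-t+1}(A)w_t$.

**Definition 3 (dynamic regret).** $\mathrm{Regret}_T$ is an algorithm's expected cost minus that of LAI. Its minimax value over all matrices and environments above is $\mathrm{Regret}^*_T(\Sigma)$.

Expected cost is a quadratic functional on the linear space of square-integrable adapted action sequences, and $x^*$ minimizes it. Hence, with $\delta_t=x_t-x_t^*$,
$$\mathrm{Regret}_T=\frac12\sum_t\mathbb E\big(\|\delta_t\|_A^2+\|\delta_t-\delta_{t-1}\|^2\big).\tag{2.2}$$

## 3 Algorithms and Regret Guarantees

### 3.1 The KITE Algorithm

Let $\mathcal K_q(e)=\operatorname{span}\{e,Ae,\dots,A^{q-1}e\}$. Set $p_i=\sqrt{s_i}/\operatorname{tr}\Sigma^{1/2}$ and $\gamma^2=\operatorname{tr}\Sigma/T$. KITE queues the pairs $(i,q)$ with $s_i>0$ and $1\le q\le d$ in increasing order of $q/p_i$. Finishing $(i,q)$ will reveal $A^qe_i$. Each round $t$ has three steps.

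1. **Planning.** Let $q_i(t)$ count the finished pairs $(i,\cdot)$. Let $y^{t,i}$ solve (2.1) for $w=e_i$ and $m=T-t+1$, subject to $y_j\in\mathcal K_{q_i(t)}(e_i)$. If $q_i(t)=0$, take $y^{t,i}_j=e_i$ for $j\ge1$.
2. **Tracking.** Form $\hat x_t=\sum_{t'\le t}\sum_i\langle w_{t'},e_i\rangle\,y^{t',i}_{t-t'+1}$.
3. **Exploration.** Play $x_t=\hat x_t+\gamma\psi_t$. The pair $(i,q)$ occupies $2d$ rounds, in which $\psi_t$ runs through $u\pm e_1,\dots,u\pm e_d$ with $u=A^{q-1}e_i$. Once the queue is empty, $\psi_t=0$.

The vector $\hat x_t-v_t$ lies in a subspace on which $A$ is already known. The feedback therefore determines $\|\psi_t\|_A^2$, and polarization gives $Au$.

Write $\Lambda=\log(2+\min\{d,T/d\})$.

**Theorem 1.** *KITE satisfies*
$$\mathrm{Regret}_T\le C\min\big\{T\operatorname{tr}\Sigma,\ d\,(\operatorname{tr}\Sigma^{1/2})^2\sqrt\Lambda\big\}.$$

### 3.2 Regret Lower Bound

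**Theorem 2.** *For every unit vector $e$ and all $d,T\ge1$,*
$$\mathrm{Regret}_T^*(ee^\top)\asymp\min\{T,\ d\sqrt\Lambda\}.$$

**Theorem 3.** *With $s_{d+1}=0$,*
$$\mathrm{Regret}_T^*(\Sigma)\ge c\sum_{k=1}^d(s_k-s_{k+1})\,k\min\{T,kd\}.$$
*For $T\ge d^2$, this is at least $c\,d\,(\operatorname{tr}\Sigma^{1/2})^2/(1+\log d)$.*

**Remark 1.** For $\Sigma=I$ and $T\ge d^2$, Theorem 3 gives $\Omega(d^3)$. The term in [1] is thus irreducible for isotropic drift, but too large by a factor $d/\sqrt{\log d}$ for rank-one drift. Our lower bounds hold for every noise cap in [1], since the adversary may add no noise. Our upper bound requires exact feedback.

## 4 Scale-wise Regret Analysis

### 4.1 Proof Sketch

For a unit vector $e$, let $\varepsilon_q(e)$ be the supremum over $m$ of the increase in (2.1), with $w=e$, caused by requiring $y_j\in\mathcal K_q(e)$.

**Proposition 1.** $\sum_{q\ge1}q\,\varepsilon_q(e)^2\le C$.

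With one drift direction, KITE spends $2d$ rounds at each depth $q$. The pointwise bound $\varepsilon_q=O(1/q)$ would give regret $O(d\log d)$. Proposition 1 and Cauchy–Schwarz give $O(d\sqrt{\log d})$.

For the lower bound we make $\varepsilon_q$ of order $1/(q\sqrt{\log n})$ at all depths $q\le n$. It is convenient to work in dimension $d+1$.

**The hard instance.** Let $n$ exceed a large constant, and set $\ell=\log n$ and $\epsilon=n^{-100}$. Assume $d\ge n^{a_0}$ for a large universal $a_0$. We write $\mathrm{poly}$ for $n^{O(1)}$, and $o(1)$ for quantities bounded by $\mathrm{poly}\cdot d^{-1/4}$. The choice of $a_0$ makes each such quantity below smaller than $n^{-1000}$.

Draw a symmetric $d\times d$ matrix $W$ with density proportional to
$$\chi(W)e^{-\frac d4\operatorname{tr}W^2},\qquad\chi(W)=\min\{1,\ 2\epsilon^{-1}(2+\epsilon-\|W\|)_+\}^4 .$$
This is the Gaussian orthogonal ensemble (GOE) with a log-concave cutoff. Independently draw $\xi\sim N(0,I/d)$, and put
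$$H=(2+2\epsilon)I-W,\qquad b=H^{1/4}\xi,\qquad h=H^{-1}b .$$
Let $a=\epsilon+\int(2+2\epsilon-x)^{-1/2}\rho(dx)$, where $\rho$ is the semicircle law. The cost matrix is
$$A=\frac15\begin{pmatrix}a/\ell&-b^\top/\sqrt\ell\\-b/\sqrt\ell&H\end{pmatrix}.$$
The minimizers follow a standard Gaussian random walk along the first coordinate vector $e$. For $z=(\alpha,\alpha y/\sqrt\ell)$,
$$5\|z\|_A^2=\frac{\alpha^2}{\ell}\big(\|y-h\|_H^2+a-b^\top h\big).\tag{4.1}$$

We reveal $b$ to the player, so each round supplies one linear measurement of $W$. Let $u_0,\dots,u_{d-1}$ be the Lanczos basis, obtained by orthonormalizing $b,Hb,H^2b,\dots$. It exists almost surely, and $H$ is tridiagonal in it.

**Lemma 1.** *On an event $\mathcal T$ of probability at least $0.9$:*

- *(i) $0\le a-b^\top h\le2\epsilon$ and $0\preceq A\preceq I$;*
- *(ii) the spectral measure $\mu$ of $A$ at $e$ satisfies $\mu([0,4\epsilon])\ge c$;*
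- *(iii) $\langle h,u_j\rangle^2\asymp1/j$ and $u_j^\top H^{-1}u_j\le Cj$ for $1\le j\le n^2$.*

The main step shows that directions of very low curvature are hard to find.

**Proposition 2.** *Let $1\le q\le k\le n^2$ be integers and $1/k\le\sigma\le1/q$. An algorithm is given $b,Hu_0,\dots,Hu_{k-1}$, makes at most $3qd$ adaptive linear measurements of $W$, and outputs a unit vector $\phi\perp u_0,\dots,u_{k-1}$. Then*
$$\mathbb P(\phi^\top H\phi\le\sigma^2)\le C\Big(q\sigma+\frac1{k\sigma}\Big).$$

A good approximation of $h$ would produce such a direction.

**Proposition 3.** *There is a universal $c_0>0$ with the following property. For every $1\le q\le n$, any $y$ computed from $b$ and $2qd$ adaptive linear measurements of $W$ satisfies*
$$\mathbb P(\|y-h\|_H^2\le c_0/q^2)\le1/4 .$$

Finally, small regret over a window of about $q\sqrt\ell$ rounds would produce such a $y$. Each epoch $(qd,2qd]$ therefore costs $\Omega(d/\sqrt\ell)$, and there are order $\ell$ dyadic epochs. We prove Proposition 2 next, and everything else in the appendices.

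### 4.2 Main Analytical Contribution: Proof of Proposition 2

Condition on the algorithm's random seed. For matrices, write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $\|X\|_{L^2}^2=\mathbb E\|X\|_F^2$. We use the standard facts (A.3)–(A.5) from Appendix A.

**Step 1: the posterior.** Given $b$, the density of $W$ is proportional to
$$\chi(W)\det(H)^{-1/4}\exp\Big(-\frac d4\operatorname{tr}W^2-\frac d2b^\top H^{-1/2}b\Big).\tag{4.2}$$
Each measurement is determined by earlier answers. By Fubini's theorem and induction, every posterior is (4.2) restricted to the affine subspace consistent with the answers.

Let $\mathbb E_*$ denote expectation under the final posterior. The function $b^\top H^{-1/2}b$ is convex in $W$, and $H\succeq\epsilon I$. So (4.2) is strongly log-concave with parameter $d/2-\epsilon^{-2}/4\ge d/4$. The Brascamp–Lieb inequality [3] gives
$$\operatorname{Var}_*F\le\tfrac4d\,\mathbb E_*\|\nabla F\|_F^2 .\tag{4.3}$$

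Let $V=\{u_0,\dots,u_{k-1}\}^\perp$. After the free products, only the compression $U$ of $W$ to $V$ is unknown. Its log-density has gradient $-\frac d2(U+\Gamma)$. Since $H^{-1/2}=\frac2\pi\int_0^\infty(H+s^2)^{-1}ds$, the matrix $\Gamma$ is the compression to $V$ of
$$\frac2\pi\int_0^\infty x_sx_s^\top ds-\frac{H^{-1}}{2d}-\frac2d\nabla\log\chi,\qquad x_s=(H+s^2)^{-1}b .$$
The last two terms are $o(1)$ in $L^2$. For the polynomial $r_k$ of (A.3), the vector $x_s-r_k(H)x_s/r_k(-s^2)$ lies in $V^\perp$. The compression of the first term is therefore positive semidefinite with trace at most
$$\frac2\pi\int_0^\infty\|r_k(H)x_s\|^2ds=\frac12\,\xi^\top H^{-1}r_k(H)^2\xi .$$
By (A.5) and (A.3),
$$\|\Gamma\|_{L^2}\le C\int_0^5\lambda^{-1/2}r_k(\lambda)^2d\lambda+o(1)\le C/k.\tag{4.4}$$

**Step 2: integration by parts.** From now on, matrices act on $V$. After orthonormalizing and padding, the measurements are $\langle Z_i,U\rangle$ for orthonormal symmetric $Z_1,\dots,Z_{3qd}$. Let $\Pi$ project onto their span and $\Pi^\perp$ onto its complement. Set
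$$M=\Pi U,\qquad\mathcal S(X)=\frac2d\sum_iZ_iXZ_i,\qquad S=\mathcal S(I).$$
Over a full orthonormal basis of symmetric matrices, $\sum ZXZ=\frac12((\operatorname{tr}X)I+X)$ for symmetric $X$. Thus $0\preceq S\preceq I$, and $\operatorname{tr}S=6q$.

The map $\mathcal S$ is self-adjoint and preserves the semidefinite order. Since the $Z_i\otimes Z_i$ are orthonormal, its Hilbert–Schmidt norm satisfies $\|\mathcal S\|_{HS}^2\le12q/d$.

Let $Y(U)$ be a symmetric matrix function whose operator norm and Frobenius Lipschitz constant are at most $\mathrm{poly}$, and let $\bar Y=\mathbb E_*Y$. Then (4.3) and Cauchy–Schwarz give
$$\mathbb E_*\|\mathcal S(Y-\bar Y)\|_F^2\le\frac{\mathrm{poly}}{d^2},\qquad\mathbb E_*\langle\mathcal SY,Y\rangle=\langle\mathcal S\bar Y,\bar Y\rangle+o(1).\tag{4.5}$$

The density (4.2) is Lipschitz and compactly supported. Hence, for smooth $F$,
$$\mathbb E_*[\langle U+\Gamma,Z\rangle F]=\tfrac2d\,\mathbb E_*\partial_ZF\qquad\text{whenever }\Pi Z=0.\tag{4.6}$$
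Given only the free information, the same identity holds for every $Z$. Take $F=\langle Z,Y\rangle$, where the function $Y(U)$ does not depend on the measurements. Sum the unrestricted identity over a full basis, and subtract the sum of (4.6) over a basis of $\ker\Pi$. Taking expectations gives
$$\mathbb E\langle U+\Gamma,\Pi Y\rangle=\frac2d\,\mathbb E\sum_i\langle Z_i,\partial_{Z_i}Y\rangle .\tag{4.7}$$
The choice $Y=U$ gives $\mathbb E\|M\|_F^2+\mathbb E\langle\Gamma,M\rangle=6q$. Hence $\|M\|_{L^2}\le C\sqrt q$.

**Step 3: the posterior resolvent.** Put $\tau=\sigma^2$, $\eta=1/(k\sigma)$ and $\zeta=2+2\epsilon+\tau$. Let $g=\int(\zeta-x)^{-1}\rho(dx)\in(0,1)$. Then $g+1/g=\zeta$ and $1/g-g\ge2\sigma$. Define
$$R=(\zeta-U)^{-1},\quad\tilde R=R-gI,\quad\bar R=\mathbb E_*R,\quad D=\bar R-gI,\quad B=M-gS .$$
We have $I/6\preceq R\preceq I/\tau$ and $\|B\|_{L^2}\le C\sqrt q$.

Apply (4.6) to $F=R$, multiply on the left by $Z$, and sum over a basis of $\ker\Pi$. Since $\partial_ZR=RZR$,
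$$\mathbb E_*[(U-M+\Pi^\perp\Gamma)R]=\mathbb E_*\Big[\Big(\frac{\operatorname{tr}R}dI+\frac Rd-\mathcal S(R)\Big)R\Big].$$
Using $UR=\zeta R-I$, this becomes
$$D=g\big(B\bar R+\mathcal E-\mathbb E_*[(\Pi^\perp\Gamma)R]\big),\tag{4.8}$$
where
$$\mathcal E=\mathbb E_*\Big[\Big(\frac{\operatorname{tr}R}d-g\Big)R+\frac{R^2}d-\mathcal S(\tilde R)R\Big].$$

Interlacing gives $|\operatorname{tr}R-\operatorname{tr}(H+\tau)^{-1}|\le Ck/\tau$. By (A.4), the first two terms of $\mathcal E$ are $o(1)$ in $L^2$. The third is at most $\mathrm{poly}$, because $\|\mathcal S\|_{HS}\|\tilde R\|_F\le\mathrm{poly}$. Thus (4.8) yields
$$\|D\|_{L^2}\le\mathrm{poly}.\tag{4.9}$$
Now write $\tilde R=D+(R-\bar R)$. Then (4.5) and (4.9) improve these bounds to
$$\|\mathcal E\|_{L^2}=o(1),\qquad\mathbb E\langle\mathcal S\tilde R,\tilde R\rangle=o(1).\tag{4.10}$$

**Step 4: a trace inequality.** Let $N=D^2\bar R^{-1}\succeq0$ and $X=\mathbb E\operatorname{tr}N$. Since $N=\bar R-2gI+g^2\bar R^{-1}$,
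$$\bar R\preceq2I+N,\qquad\|D\|_F^2\le\tau^{-1}\operatorname{tr}N.\tag{4.11}$$

Put $J=(\mathcal E-\mathbb E_*[(\Pi^\perp\Gamma)R])\bar R^{-1/2}$. For any fixed $F$ with $\|F\|_F=1$, the bound $\mathbb E_*R^2\preceq\bar R/\tau$ gives
$$\big|\mathbb E_*\langle\Pi^\perp\Gamma,F\bar R^{-1/2}R\rangle\big|\le\sigma^{-1}(\mathbb E_*\|\Gamma\|_F^2)^{1/2}.$$
Hence $\|J\|_{L^2}\le C\eta$ by (4.4).

Equation (4.8) says that $D\bar R^{-1}=g(B+J\bar R^{-1/2})$. Also $D=N+gD\bar R^{-1}$. These two identities imply
$$\mathbb E\langle B,D\rangle\ge X/g-C\eta\sqrt X,\qquad\mathbb E\langle S,D\rangle\le X+Cq .$$
On the other hand, (4.7) with $Y=\tilde R$, together with (4.10), gives
$$\mathbb E\langle B-gS,D\rangle=6qg^2-\mathbb E\langle\Gamma,\Pi\tilde R\rangle+o(1).$$
Combining them,
$$2\sigma X\le Cq+C\eta\sqrt X+\frac Ck\|\Pi\tilde R\|_{L^2}.\tag{4.12}$$

**Step 5: the measured part of the resolvent.** We claim that
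$$\|\Pi\tilde R\|_{L^2}^2\le C\tau^{-1}(X+\tau^{-1}).\tag{4.13}$$

Let $Q$ be the spectral projector of $S$ on $[0,\sigma]$. Then $I-Q$ has rank at most $6q/\sigma\le6/\tau$. By (4.11) and $\tilde R^2\preceq7R/\tau$,
$$\|\tilde R-Q\tilde RQ\|_{L^2}^2\le4\|(I-Q)\tilde R\|_{L^2}^2\le C\tau^{-1}(X+\tau^{-1}).$$
For the remaining part, set $Y=QR^2Q$ and apply (4.3) to each $\langle Z_i,QRQ\rangle$. With (4.5), this gives
$$\mathbb E_*\|\Pi(Q\tilde RQ)\|_F^2\le\|D\|_F^2+2\langle\mathcal S\bar Y,\bar Y\rangle+o(1).$$
The first term is covered by (4.11).

For the second, let $R',g',D'$ be defined with $2\tau$ in place of $\tau$. The proof of (4.9) also applies to $D'$. Since $R^2\preceq2(R-R')/\tau$ and $g-g'\le C\sigma$,
$$\bar Y\preceq\frac{C_1}\sigma I+\frac2\tau Q(D-D')Q .$$
Split $\bar Y=Y_1+Y_2$ with $Y_2=(\bar Y-C_1I/\sigma)_+$. Then $0\preceq Y_1\preceq C_1I/\sigma$, and monotonicity of eigenvalues gives $\|Y_2\|_{L^2}\le\mathrm{poly}$. Therefore
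$$\mathbb E\langle\mathcal S\bar Y,\bar Y\rangle\le2\,\mathbb E\langle\mathcal SY_1,\bar Y\rangle+\mathbb E\langle\mathcal SY_2,Y_2\rangle\le\frac{2C_1}\sigma\mathbb E\langle S,\bar Y\rangle+o(1).$$
Finally, (4.11) gives
$$\langle S,\bar Y\rangle\le\tau^{-1}\langle QSQ,\bar R\rangle\le\tau^{-1}(12q+\sigma\operatorname{tr}N).$$
Since $q/\sigma\le1/\tau$, this proves (4.13).

**Step 6: conclusion.** Substituting (4.13) into (4.12) gives $\tau X\le C(q\sigma+\eta+\eta\sqrt{\tau X})$. As $\eta\le1$, it follows that $\tau X\le C(q\sigma+\eta)$. The output $\phi$ is determined by the transcript, so by (4.11),
$$\mathbb E[\tau\phi^\top R\phi]=\mathbb E[\tau\phi^\top\bar R\phi]\le\tau(2+X)\le C(q\sigma+\eta).$$
If $\phi^\top H\phi\le\tau$, Jensen's inequality gives $\tau\phi^\top R\phi\ge1/2$. Markov's inequality finishes the proof. ∎

## 5 Related Works

### 5.1 Tracking with Switching Costs

LAI is due to Bhuyan, Mukherjee and Wierman [2], who introduced the bandit problem in [4] and developed it in [1].

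***Key Distinction.*** Their bandit algorithms estimate the whole matrix, and their focus is the growth of regret with $T$ under noise. We determine the part of the regret that remains without noise.

### 5.2 Krylov Methods and Acceleration

Bounding Lanczos errors through resolvents is classical [5]. Proposition 1 parallels the estimate $\sum_kk(f(x_k)-\min f)<\infty$, known for variants of Nesterov's method [6].

***Key Distinction.*** Here the summability determines the minimax regret, and we show that no other use of the feedback improves on it.

### 5.3 Lower Bounds for Exact Queries

Random matrices give lower bounds for matrix–vector queries [7, 8, 9]. Lower bounds for exact function values appear in [10, 11, 12, 13].

The closest in method is Dorn et al. [13]. They restrict a Wishart density to the affine slice fixed by the answers, and use a trace identity to control the posterior inverse. Proposition 2 has the same outline.

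***Key Distinction.*** Worst-case bounds for separate accuracies cannot be added up. Here that would give $d\log d$, contradicting Theorem 1. We correlate $b$ with $H$ to spread the difficulty over all scales, and Proposition 2 has to withstand the information that this correlation reveals.

## 6 Concluding Remarks

The cost of not knowing $A$ depends on the geometry of the drift. It is at least of order $d^3$ for $\Sigma=I$, and of order $d\sqrt{\log d}$ for a single direction. We have not closed the logarithmic gap for general $\Sigma$, and our constants are not optimized. KITE relies on exact feedback and exact arithmetic, so a noise-stable version with the same dependence on $d$ remains open.

## A Polynomial and Random Matrix Basics

**The functions $P_m$.** Let $L$ be the matrix of the scalar form $\sum_{j\le m}(y_j-y_{j-1})^2$, with $y_0=0$. Solving (2.1) gives $P_m(\lambda)=\lambda\mathbf 1^\top L(\lambda+L)^{-1}\mathbf 1$. Since $\mathbf 1^\top L\mathbf 1=\|L\mathbf 1\|^2=1$, there is a probability measure $\pi_m$ on $(0,4]$ with
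$$P_m(\lambda)=\int\frac\lambda{\lambda+\tau}\pi_m(d\tau),\qquad\int\tau\,\pi_m(d\tau)=1.\tag{A.1}$$
Moreover,
$$P_m(\lambda)\le\sqrt\lambda,\qquad P_m(\lambda)\ge\sqrt\lambda/8\ \text{ if }m^{-2}\le\lambda\le1 .\tag{A.2}$$
For the upper bound, $P_m$ increases with $m$ to the nonnegative root of $P^2+\lambda P=\lambda$. For the lower bound, take $w=1$ and consider the first $j=\lfloor\lambda^{-1/2}\rfloor$ steps. A path either stays below $1/2$ and pays at least $\lambda j/4$, or reaches $1/2$ and pays at least $1/(4j)$.

**Fejér polynomials.** Define $r_q(5\sin^2\vartheta)=(\sin q\vartheta/(q\sin\vartheta))^2$. This polynomial has degree $q-1$, only positive zeros, and $r_q(0)=1$. Hence
$$r_q\ge1\text{ on }(-\infty,0],\qquad0\le r_q(\lambda)\le\min\{1,5/(q^2\lambda)\}\text{ on }[0,5].\tag{A.3}$$

**The GOE.** Without the cutoff, $\mathbb P(\|W\|\ge2+s)\le2e^{-ds^2/4}$ [14]. Since $\|\nabla\chi\|_F^2/\chi\le64\epsilon^{-2}\mathbf 1\{\|W\|\ge2+\epsilon/2\}$, the quantity $\|\nabla\log\chi\|_{L^2}$ is exponentially small.

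Eigenvalue rigidity [15] implies that, for Lipschitz $f$,
$$\Big\|\frac1d\operatorname{tr}f(W)-\int f\,d\rho\Big\|_{L^2}\le C\operatorname{Lip}(f)\,d^{-3/4}.\tag{A.4}$$
This persists with the cutoff, which at most doubles the density. Conditioning on $W$ then gives
$$\Big\|\xi^\top f(W)\xi-\int f\,d\rho\Big\|_{L^2}=o(1)\tag{A.5}$$
whenever $|f|$ and $\operatorname{Lip}(f)$ are at most $\mathrm{poly}$ on $[-2-\epsilon,2+\epsilon]$.

## B Upper Bound Analysis

### B.1 Proof of Proposition 1

Let $A_q$ be the compression of $A$ to $\mathcal K_q(e)$. The constrained value of (2.1) is $e^\top P_m(A_q)e$. By (A.1), the increase equals $\int\Delta(\tau)\pi_m(d\tau)$, where
$$\Delta(\tau)=\tau\big[e^\top(A+\tau)^{-1}e-e^\top(A_q+\tau)^{-1}e\big]=\tau\min_{y\in\mathcal K_q(e)}\|e-(A+\tau)y\|^2_{(A+\tau)^{-1}} .$$
The possible residuals are $\varphi(A)e$ with $\deg\varphi\le q$ and $\varphi(-\tau)=1$.

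Set $\theta_q=e^\top Ar_q(A)^2e$. The choices $\varphi=1$ and $\varphi(\lambda)=-\lambda r_q(\lambda)/(\tau r_q(-\tau))$ give
$$\Delta(\tau)\le\min\{1,\theta_q/\tau\}\le\frac{2\theta_q}{\theta_q+\tau}.$$
By (A.1) and (A.2), $\varepsilon_q(e)\le2\sqrt{\theta_q}$. By (A.3), $\sum_qq\lambda r_q(\lambda)^2\le C$ uniformly on $[0,1]$. Thus $\sum_qq\theta_q\le C$. ∎

### B.2 Proof of Theorem 1

For fixed $A$, the plans and probes are deterministic. Martingale increments are centered and uncorrelated. The expected cost therefore splits into the cost of the probes, which is at most $C\gamma^2T$, and one term $\frac12\mathbb Ew_t^\top F_tw_t$ for each increment.

By (2.1), $F_t\succeq P_{T-t+1}(A)$. The $i$th diagonal entry of the difference is at most $\varepsilon_{q_i(t)}(e_i)\le1$, where we set $\varepsilon_0=1$. Hence
$$\mathrm{Regret}_T\le C\operatorname{tr}\Sigma+\frac12\sum_is_i\sum_t\varepsilon_{q_i(t)}(e_i).$$
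This gives the first bound.

The pair $(i,q)$ has position at most $\sum_jp_jq/p_i=q/p_i$ in the queue. So $q_i(t)\ge\min\{d,\lfloor p_i(t-1)/(2d)\rfloor\}$. Also $\varepsilon_q$ is nonincreasing, and $\varepsilon_d=0$ because $\mathcal K_d(e_i)$ is invariant under $A$. Proposition 1 and Cauchy–Schwarz give
$$\sum_t\varepsilon_{q_i(t)}(e_i)\le\frac{3d}{p_i}\Big(1+\sum_{1\le q\le\min\{d,T/d\}}\varepsilon_q(e_i)\Big)\le\frac{Cd\sqrt\Lambda}{p_i}.$$
Finally, $\sum_{s_i>0}s_i/p_i=(\operatorname{tr}\Sigma^{1/2})^2$. ∎

## C Lower Bound Analysis

### C.1 Proof of Lemma 1

By (A.5), with probability tending to one as $n$ grows,
$$0\le a-b^\top h\le2\epsilon,\qquad\|b\|\le C,\qquad\|h\|^2=\xi^\top H^{-3/2}\xi\le C\ell .$$
Then (4.1) gives $A\succeq0$. Also $5\|A\|\le4+3\epsilon+C/\sqrt\ell\le5$. This proves (i).

The vector $z=(1,h/\sqrt\ell)$ satisfies $\|z\|\le C$, $\langle z,e\rangle=1$ and $\|z\|_A^2\le\epsilon$. Its component on eigenvalues above $4\epsilon$ has norm at most $1/2$. Thus $1\le C\sqrt{\mu([0,4\epsilon])}+1/2$, which proves (ii).

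For (iii), define a random measure $\hat\nu$ by $\int f\,d\hat\nu=\xi^\top H^{-1/2}f(H)\xi$. We compare it with the Jacobi weight $\nu(d\lambda)=\frac1{2\pi}\sqrt{4-\lambda}\,d\lambda$ on $[0,4]$. The orthonormal polynomials $\varphi_j$ of $\nu$, and their off-diagonal recurrence coefficients $a_j$, satisfy [16, Chapters 4 and 7]
$$\varphi_j(0)^2\asymp j+1,\qquad a_j\asymp1,\qquad\max_{[0,4]}|\varphi_j|\le C(j+1).\tag{C.1}$$

Let $i,j\le n^2+1$. By Markov's polynomial inequality, $\varphi_i\varphi_j$ and $\lambda\varphi_i\varphi_j$ have size and Lipschitz constant $O(n^8)$ on $[0,4+3\epsilon]$. By (A.5), their integrals under $\hat\nu$ and $\nu$ differ by a deterministic $O(n^8\sqrt\epsilon)$ plus a term that is $o(1)$ in $L^2$. With probability tending to one, all these differences are below $n^{-40}$.

By Cholesky factorization of the Gram matrix, the orthonormal polynomials of $\hat\nu$ then have the form $\hat\varphi_j=\sum_{i\le j}(\delta_{ij}+O(n^{-30}))\varphi_i$. They therefore satisfy the first two relations in (C.1).

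The kernel polynomial $\kappa_j=\sum_{i\le j}\hat\varphi_i(0)\hat\varphi_i$ is orthogonal to lower degrees under $\lambda\hat\nu$, which is the spectral measure of $H$ at $b$. So $u_j=\pm\kappa_j(H)b/\|\kappa_j(H)b\|$. The Christoffel–Darboux formula gives
$$\|\kappa_j(H)b\|^2=\hat a_{j+1}|\hat\varphi_j(0)\hat\varphi_{j+1}(0)|\asymp j .$$
Moreover, $\langle h,\kappa_j(H)b\rangle=\int\kappa_j\,d\hat\nu=1$ and $\|\kappa_j(H)b\|_{H^{-1}}^2=\kappa_j(0)\asymp j^2$. This proves (iii). ∎

### C.2 Proof of Proposition 3

Let $k=K^2q$, where the integer constant $K$ is chosen below and $n\ge3K^2$. Write $y_j=\langle y,u_j\rangle$. Suppose that $\mathcal T$ holds and $\|y-h\|_H^2\le c_1/k^2$. Lemma 1(iii) gives $\langle y-h,u_j\rangle^2\le Cc_1j/k^2$. For a small universal $c_1$, it follows that
$$y_j^2\asymp1/k\qquad(k\le j\le3k).$$

Set $\vartheta_j=\frac\pi2\min\{1,(j-k)_+/q\}$, and define
$$\phi=\sum_jy_j\sin\vartheta_j\,u_j,\qquad\phi'=\sum_jy_j\cos\vartheta_j\,u_j .$$
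The vector $\phi$ is orthogonal to $u_0,\dots,u_{k-1}$, and it differs from $y$ only in coordinates $j<k+q$. Given the free products of Proposition 2, it can be computed with $qd$ further measurements.

We now use the IMS localization formula [17]. Since $H$ is tridiagonal and $b^\top\phi'=b^\top y$,
$$\|\phi\|_H^2+\|\phi'-h\|_H^2=\|y-h\|_H^2+2\sum_j\big(\cos(\vartheta_{j+1}-\vartheta_j)-1\big)y_jy_{j+1}\,u_j^\top Hu_{j+1}.$$
The sum has at most $q$ nonzero terms, each of size $O(1/(q^2k))$. Also $\|\phi\|^2\ge\sum_{j=2k}^{3k}y_j^2\ge c$. So $\phi$ has Rayleigh quotient at most $C_2^2/(qk)$, where $C_2\ge1$ does not depend on $K$.

Take $K\ge C_2$ and apply Proposition 2 to $\phi/\|\phi\|$ with $\sigma=C_2/(Kq)$. The supposed event has probability at most $C/K$, which is below $0.1$ for large $K$. Adding $\mathbb P(\mathcal T^c)$ proves the claim with $c_0=c_1/K^4$. ∎

### C.3 Proof of Theorem 2

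The upper bound is Theorem 1. For the lower bound, work in dimension $d+1$ and take $n=\lfloor\min\{d^{1/a_0},T/(4d)\}\rfloor$. If the dimension or $n$ is below a universal constant, then $\Lambda=O(1)$ and Theorem 3 suffices.

Otherwise, use the hard instance. Extend the algorithm arbitrarily to feedback that can occur only outside $\mathcal T$.

**A window statistic.** Fix $q\le n$, and let $m=\lceil C_3q\sqrt\ell\rceil$ for a large constant $C_3$. Consider a window $\{t_0+1,\dots,t_0+2m\}\subset(qd,2qd]$. With $z_t=x_t-v_t$, define
$$\bar z=\frac1m\sum_{j=1}^m(z_{t_0+m+j}-z_{t_0+j})=\sum_t\omega_t(z_t-z_{t-1}).$$
The triangular weights $\omega_t\in[0,1]$ are supported on the window, and $m/3\le\|\omega\|^2\le2m$. Split $\bar z=\bar z^*+\bar\delta$ into the contributions of LAI and of the deviation from it.

Fix an instance in $\mathcal T$, and let $\mathcal W$ be the window's contribution to (2.2). Cauchy–Schwarz gives
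$$\mathbb E\|\bar\delta\|_A^2\le4\mathcal W/m,\qquad\mathbb E\|\bar\delta\|^2\le4m\mathcal W.\tag{C.2}$$

**The contribution of LAI.** Write the drift increments as $w_te$, with scalar $w_t$. At eigenvalue $\lambda$, LAI has gains $\beta_t=P_{T-t+1}(\lambda)$, which are nonincreasing in $t$. Its vector of moves is $G_\lambda w$, where
$$(G_\lambda)_{ts}=\beta_t\prod_{j=s}^{t-1}(1-\beta_j)\qquad(s\le t).$$
Column sums are at most one by telescoping, and row sums are at most one by monotonicity. Hence $\|G_\lambda\|\le1$. The corresponding statistic $\omega^\top(G_\lambda-I)w$ thus has variance at most $8m$.

For $\lambda\ge m^{-2}$, the tracking error is $-(1-\beta_t)\beta_t^{-1}(G_\lambda w)_t$, and $\beta_t\ge\sqrt\lambda/8$ on the window by (A.2). The variance is then also at most $128/(\lambda m)$. Integrating against $\lambda\,\mu(d\lambda)$ gives
$$\mathbb E\|\bar z^*\|_A^2\le128/m.\tag{C.3}$$

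For $\lambda\le4\epsilon$, each row of $G_\lambda$ has Euclidean norm at most $\lambda^{1/4}$. So $\|G_\lambda^\top\omega\|\le2m\lambda^{1/4}\le\|\omega\|/2$. By Lemma 1(ii), the Gaussian variable $\langle\bar z^*,e\rangle$ has standard deviation
$$\Big\|\omega-\int G_\lambda^\top\omega\,\mu(d\lambda)\Big\|\ge\tfrac12\mu([0,4\epsilon])\|\omega\|\ge c\sqrt m.\tag{C.4}$$

**Each window costs a constant.** Suppose $\mathcal W\le c_2$ for a small universal $c_2$. By (C.2)–(C.4), with probability at least $0.9$, the coordinate $\alpha=\langle\bar z,e\rangle$ satisfies $\alpha^2\ge cm$, and $\|\bar z\|_A^2\le C/m$.

Define $y$ by $\bar z=(\alpha,\alpha y/\sqrt\ell)$. For large $C_3$, (4.1) gives
$$\|y-h\|_H^2\le C\ell/m^2\le c_0/q^2 .$$
The vector $y$ is computed from $b$, at most $2qd$ linear measurements, and randomness independent of the instance. Proposition 3 therefore gives $0.9\,\mathbb P(\mathcal T,\mathcal W\le c_2)\le1/4$. Hence $\mathbb E[\mathbf 1_{\mathcal T}\mathcal W]\ge c_2/2$.

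Each epoch $(qd,2qd]$ contains $\Omega(d/\sqrt\ell)$ disjoint windows. Summing over $q=1,2,4,\dots$ up to $n$ gives
$$\mathbb E[\mathbf 1_{\mathcal T}\mathrm{Regret}_T]\ge cd\sqrt\ell .$$
Some fixed admissible $A$ attains this bound, and $\ell\asymp\Lambda$. ∎

### C.4 Proof of Theorem 3

Let $W$ be a GOE matrix without cutoff, and let $A=I/2+W/20$. This is admissible when $\|W\|\le10$. Take independent increments $w_t\sim N(0,\Sigma)$.

Fix $t$ and write $P=P_{T-t+1}(A)$. Let $\hat P$ be the coefficient matrix in the linear regression of $x_t$ on $w_t$, given the past. The corresponding matrix for LAI is $P$. Given $A$ and the past, the expectation of $\|\delta_t-\delta_{t-1}\|^2$ is therefore at least
$$\|(\hat P-P)\Sigma^{1/2}\|_F^2=\sum_k(s_k-s_{k+1})\|(\hat P-P)E_k\|_F^2,\tag{C.5}$$
where $E_k$ projects onto the span of $e_1,\dots,e_k$.

Suppose $t-1\le kd/4$. The symmetric matrices $Z$ with $(I-E_k)Z(I-E_k)=0$ form a space of dimension at least $kd/2$. In it, choose at least $kd/4$ orthonormal matrices $Z$ orthogonal to all past measurements.

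Let $\Phi(Y)=Y+Y^\top-E_kY$. For these $Z$ we have $\langle Z,P\rangle=\langle Z,\Phi(PE_k)\rangle$. So the estimates $\hat p_Z=\langle Z,\Phi(\hat PE_k)\rangle$ satisfy
$$\sum_Z(\hat p_Z-\langle Z,P\rangle)^2\le9\|(\hat P-P)E_k\|_F^2 .$$

Given the past, $x=\langle Z,W\rangle$ is $N(0,2/d)$, and the reflection $W\mapsto W-2xZ$ preserves the posterior. If $\|W\|\le8$ and $|x|\le1$, both matrices are admissible.

By (A.1), the derivative of $\langle Z,P_m(A)\rangle$ in direction $Z$ is at least $1/25$ on admissible matrices. The two values of $\langle Z,P\rangle$ thus differ by at least $|x|/250$, while $\hat p_Z$ is the same for both. Consequently,
$$\mathbb E\big[\mathbf 1_{\|W\|\le10}(\hat p_Z-\langle Z,P\rangle)^2\big]\ge c\big(\mathbb E[x^2\mathbf 1_{|x|\le1}]-2e^{-9d}\big)\ge c'/d .$$

Summing over $Z$ gives $\mathbb E[\mathbf 1_{\|W\|\le10}\|(\hat P-P)E_k\|_F^2]\ge ck$. Summing (C.5) over $t$ and using (2.2) proves the first claim. The second follows from Cauchy–Schwarz:
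$$\sum_k(s_k-s_{k+1})k^2\ge\sum_kks_k\ge\frac{(\operatorname{tr}\Sigma^{1/2})^2}{1+\log d}.\qquad∎$$
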